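\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\x}{\mathbf x}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\pu}{p_{\mathrm{up}}}
\newcommand{\pd}{p_{\mathrm{down}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
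\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Testing Noise Assumptions under Every Product Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goel, Klivans, Stavropoulos and Vasilyan asked whether the noise assumptions of a learning algorithm can be tested efficiently, so that acceptance certifies an optimal output. Their positive answer and its published extension concern Massart noise and Gaussian features. We answer the question for halfspaces over all product distributions, and for every noise model that is defined through the distribution of the flip probabilities.

We give one tester-learner that accepts every product marginal, without tail or density assumptions, and certifies error $\opt+\eps$. For Massart noise of rate $(1-\beta)/2$ it runs in time $d^{\tilde O(\kappa)}2^{\poly(\kappa)}$, where $\kappa=\log(1/\eps)/\beta^2$. This is quasi-polynomial for constant $\beta$. The previous bound for the uniform distribution on the hypercube was $d^{\poly(1/\eps)}$. The same guarantee holds for general noise, with $\beta$ replaced by an explicit parameter of the model.

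We also prove statistical query lower bounds. They show that our exponent of $d$ is optimal up to a factor $\mathrm{polylog}(\kappa)$ for Massart noise, and up to one more factor $\log(1/\eps)$ for every other such model. For example, the exponent for Tsybakov noise with parameter $\alpha$ is $\tilde\Theta(\eps^{-2(1-\alpha)})$.
\end{abstract}

\section{Introduction}

Fast algorithms that reach the optimal error from noisy labels rest on two assumptions, one on the features and one on the noise. Neither can be checked directly, since the features are high-dimensional and points are rarely observed twice. A validation set measures the error of the output, but it does not reveal whether a better classifier was missed. \emph{Testable learning} \cite{RV23} addresses this problem. The algorithm may reject its input, must accept when the assumptions hold, and must be nearly optimal whenever it accepts.

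Goel, Klivans, Stavropoulos and Vasilyan \cite{GKSV25} brought noise assumptions into this framework. They gave a polynomial-time tester-learner for origin-centered halfspaces with Gaussian features and Massart noise of constant rate below $1/2$. They also showed that the lower bounds for adversarial noise apply at rate $1/2$. Diakonikolas, Iakovidis, Kane and Liu \cite{DIKL26} extended the algorithm to general halfspaces, in quasi-polynomial time. Both algorithms compare the data with one fixed, rotation-invariant distribution, and both treat one noise model. For uniformly random binary features, the best available method was to ignore the noise assumption and run an agnostic tester-learner in time $d^{\poly(1/\eps)}$ \cite{RV23,GKK23}.

This leaves two questions. Can noise assumptions be tested without Gaussian geometry, and in particular on discrete data? Which noise assumptions can be tested, and at what cost? We answer both for independent features. The coordinates may be discrete, continuous, sparse or heavy-tailed, and their distributions are unknown to the algorithm. Independence itself is not trusted: it is needed only for acceptance.

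\subsection{Our Results}

\noindent\textbf{Noise Model.} A halfspace is a function $\sign(\mathbf u\cdot\bar\x)$, where $\bar\x=(\x,1)\in\R^{d+1}$ and $\sign(0)=1$. Thresholds are arbitrary, and constant functions are included.

\begin{definition}[Noise Profile]
A \emph{noisy halfspace oracle} draws $\x$ from a distribution on $\R^d$ and labels it $f^*(\x)$, for a halfspace $f^*$. It then flips the label with probability $\eta(\x)\le1/2$. Its \emph{profile} is the law $\nu$ of the signal $V=1-2\eta(\x)\in[0,1]$.
\end{definition}

The standard noise models are conditions on the profile. Random classification noise (RCN) means $V=\beta$, and Massart noise means $V\ge\beta$. Tsybakov noise with parameter $\alpha\in(0,1)$ means $\pr[V\le t]=O(t^{\alpha/(1-\alpha)})$. Strong Massart noise allows every profile. The following number governs all of them.

\begin{definition}[Effective Signal]
For a profile $\nu$ and $\eps\in(0,1)$, let
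\[
\beta_\nu(\eps)=\max\{\beta\in[0,1]:\ \E_{V\sim\nu}(\beta-V)_+\le\eps\}.
\]
\end{definition}

We always have $\beta_\nu(\eps)\ge\eps$. Massart noise has $\beta_\nu(\eps)\ge\beta$. Tsybakov noise has $\beta_\nu(\eps)=\Omega(\eps^{1-\alpha})$, and this is tight when $\pr[V\le t]=t^{\alpha/(1-\alpha)}$.

\medskip\noindent\textbf{Learning Setting.} We use the model of \cite{GKSV25} with failure probability $1/3$, which repetition can reduce \cite{RV23}.

\begin{definition}[Testable Learning \cite{RV23,GKSV25}]
A tester-learner for a class $\mathcal O$ of oracles receives $\eps$ and i.i.d.\ examples from an arbitrary distribution on $\R^d\times\{\pm1\}$. It either rejects, or accepts and outputs a hypothesis. Let $\opt$ be the least error of a halfspace.
\begin{enumerate}
\item (Soundness) The probability of accepting with a hypothesis of error above $\opt+\eps$ is at most $1/3$.
\item (Completeness) Every oracle in $\mathcal O$ is accepted with probability at least $2/3$.
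\end{enumerate}
\end{definition}

We count operations on real numbers. Like other learners that use cutting planes \cite{CKMY20}, ours depends polynomially on a bit length. An oracle has \emph{precision} $b\ge1$ if $f^*=\sign(\mathbf u^*\cdot\bar\x)$ for a unit vector $\mathbf u^*$ with $\pr[|\mathbf u^*\cdot\bar\x|\le(t/2)^b\|\bar\x\|]\le t$ for all $t\in(0,1)$. One can take $b=\poly(d,b_0)$ for $b_0$-bit fixed-point features, and $b=O(\log d)$ for standard Gaussian features. The test itself does not depend on $b$.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
\textbf{Noise Model}&\textbf{Gaussian Marginal (Prior Work)}&\textbf{All Product Marginals}\\
\midrule
Massart or RCN&$\tilde O(\log^3(1/\eps)/\beta^2)$ \cite{DIKL26}&$\tilde\Theta(\log(1/\eps)/\beta^2)$\\
Tsybakov&$\tilde O(1/\eps^2)$ \cite{GKK23}&$\tilde\Theta(\eps^{-2(1-\alpha)})$\\
Strong Massart&$\tilde\Theta(1/\eps^2)$ \cite{GKK23,GKSV25}&$\tilde\Theta(1/\eps^2)$\\
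Any profile $\nu$ (upper)&$\tilde O(1/\eps^2)$ \cite{GKK23}&$\tilde O(\log(1/\eps)/\beta_\nu(\eps)^2)$\\
Any profile $\nu$ (lower)&&$\Omega(1/\beta_\nu(\eps)^2)$\\
\bottomrule
\end{tabular}
\caption{The exponent of $d$ in the complexity of testably learning general halfspaces. The last column follows from Theorems~\ref{thm:main} and~\ref{thm:lower}. Lower bounds are for statistical query algorithms, with $\beta\ge20\eps$ and with $\beta$ and $\beta_\nu(\eps)$ below a small constant.}
\end{table}

\noindent\textbf{Upper Bound.} Theorem~\ref{thm:main} gives a tester-learner that accepts every oracle with a product marginal and effective signal at least $\beta$. It outputs a halfspace and runs in time $d^{\tilde O(\kappa)}2^{\poly(\kappa)}\poly(b)$, where $\kappa=\log(1/\eps)/\beta^2$. A second choice of parameters gives $(d/\eps)^{\tilde O(\log^2(1/\eps)/\beta^2)}\poly(b)$. For general halfspaces, both choices improve the exponent of \cite{DIKL26} even on the Gaussian.

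\medskip\noindent\textbf{Lower Bounds.} Theorem~\ref{thm:lower} gives a statistical query (SQ) lower bound for each individual profile. For RCN on the uniform hypercube it is $d^{\Omega(\log(\beta/\eps)/\beta^2)}$. Earlier bounds gave the factors $\log(1/\eps)$ \cite{DKKTZ22} and $\tilde\Omega(1/\beta^2)$ \cite{DIKL26} separately, for Massart noise and Gaussian features. Thus the polynomial time achieved in \cite{GKSV25} for origin-centered Gaussian halfspaces is not available to SQ algorithms in our setting.

The two theorems also identify the profiles that can be tested in quasi-polynomial time. Since $\frac\beta2\nu([0,\frac\beta2])\le\E(\beta-V)_+\le\beta\nu([0,\beta])$, a fixed profile has exponent $\mathrm{polylog}(1/\eps)$ exactly when $\nu([0,t])\le\exp(-t^{-\Omega(1)})$ as $t\to0$.

\subsection{Our Techniques}

As in \cite{GKSV25}, we learn a candidate $f=\sign W$ and then certify that no competitor $g=\sign Z$ is better. This requires certifying the mass of $\{f\ne g\}$ up to a small \emph{relative} error. For Gaussian features this mass is proportional to an angle, and one can cut space into strips parallel to $f$, across which the distribution stays Gaussian. On the hypercube a strip is the solution set of a knapsack problem, and the angle does not determine the disagreement. Our main tool is a local sandwiching theorem (Theorem~\ref{thm:sandwich}), which we prove by working with the characters $e^{\ii\xi Z}$.

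\medskip\noindent\textbf{A critical frequency.} Let $\rho(\xi)$ be the distance from $e^{\ii\xi Z}$ to the nearest known character $e^{\ii\theta W}$, measured by the total variance of their ratio. If $\rho(\xi)$ is small, the ratio has low-degree sandwiching approximators. If $\rho(\xi)$ is large, we find many independent ways to resample coordinates that move $Z$ by $\Omega(1/\xi)$ and leave $W$ almost fixed. A chain argument then shows that the layer $|Z|\lesssim1/\xi$ is much lighter than $\{f\ne g\}$. Because $\rho$ is subadditive, both conclusions hold near the first frequency at which it becomes large. So we can smooth $g$ at that scale and sandwich the result.

\medskip\noindent\textbf{The optimal exponent.} This argument needs degree about $\log^2(1/\eps)/\beta^2$. To remove one logarithm, we split the coordinates into many random blocks and let the test condition on the partial sums of $W$. A character whose conditional variance is small has low degree as a function of the blocks. Each of its monomials touches few blocks, and therefore has low degree in the coordinates.

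\medskip\noindent\textbf{Testing by reweighting.} To handle general noise, we use a linear program to find weights, placed almost entirely on points that $f$ labels correctly, under which the sample resembles the marginal. This plays the role of the spectral tester of \cite{GKSV25}. It also tolerates regions that carry no signal.

\subsection{Related Work}

\noindent\textbf{Learning with label noise.} Without tests, origin-centered halfspaces under log-concave marginals are learnable in polynomial time with Massart or Tsybakov noise \cite{DKTZ20,DKKTZ21}. General Gaussian halfspaces with Massart noise have SQ complexity $d^{\Theta(\log(1/\eps))}$ \cite{DKKTZ22}. A superpolynomial SQ bound holds on the hypercube \cite{CKMY20}, and the distribution-free problem is cryptographically hard \cite{DKMR22}. Blais, O'Donnell and Wimmer \cite{BOW10} learn halfspaces agnostically under every product distribution in time $d^{\poly(1/\eps)}$. Our learning step follows the certificate framework of \cite{CKMY20,DKKTZ21,DKKTZ22}.

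\medskip\noindent\textbf{Testable learning.} The general reduction from testable learning to sandwiching is due to \cite{GKK23}. Piecewise and multiplicative sandwiching for the Gaussian appear in \cite{GKSV25} and \cite{DIKL26}. Testers that accept a whole family of marginals were introduced in \cite{GKSV23}. Those testers require density bounds and a Poincar\'e inequality, and they certify error $O(\opt)+\eps$ unless the noise is promised to be Massart.

\medskip\noindent\textbf{Pseudorandomness and anti-concentration.} Sandwiching of halfspaces with additive error was developed in \cite{DGJSV10,GOWZ10}. Gopalan, Kane and Meka \cite{GKM15} introduced the total variance of a character and showed that bounded independence fools characters for which it is small. Lemma~\ref{lem:product} is a pointwise form of their lemma, proved with symmetric polynomials as in \cite{GY14}. Subadditivity of such quantities goes back to Hal\'asz \cite{Hal77}. Lemma~\ref{lem:thin} combines the grouping idea of Peres \cite{Per04} with the Sperner-type argument of Erd\H os \cite{Erd45}. Relative bounds for a single halfspace on the hypercube were proved by Keller and Klein \cite{KK19}.

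\section{Tester-Learners for Product Distributions}

We first state the sandwiching theorem and apply it to RCN. We then turn to general noise.

\medskip\noindent\textbf{Notation.} We write $\E_{\bar S}$ and $\err_{\bar S}$ for averages and errors over a labeled set $\bar S$, and $\tilde O(t)$ for $O(t\,\mathrm{polylog}\,t)$. Logarithms are natural. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Relative to a family $\F$, a function has \emph{size} at most $M$ if it is a linear combination of members of $\F$ whose coefficients have absolute values summing to at most $M$.

\subsection{Warm-up: Random Classification Noise Oracles}

For any two classifiers $f$ and $g$,
\begin{equation}\label{eq:excess}
\err_{\bar S}(g)-\err_{\bar S}(f)=2\,\E_{\bar S}[\ind_{y=f}\ind_{f\ne g}]-\E_{\bar S}[\ind_{f\ne g}].
\end{equation}
Suppose that $f$ is the target of an RCN oracle with signal $\beta$ and marginal $\Pi$, and let $\Delta=\pr_\Pi[f\ne g]$. The two averages should be close to $\frac{1+\beta}2\Delta$ and $\Delta$. To prove that $f$ is nearly optimal, it is enough to certify both to within relative error $\beta/4$. The next theorem makes this possible.

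\begin{theorem}[Local Sandwiching, see Appendix~\ref{app:sandwich}]\label{thm:sandwich}
Let $\mu,\eps,\delta\in(0,1/2)$ and $\kappa=\log(1/\eps)/\mu^2$. There are a number $M=d^{O(\kappa\log^3\kappa)}2^{\poly(\kappa)}$ and a randomized algorithm with the following guarantee. Its input is a halfspace $f$ and a product distribution $\Pi$ on $\R^d$ with finitely supported marginals. Its output is a family $\F$ of at most $M\log(1/\delta)$ functions $\R^d\to[-1,1]$.
\begin{enumerate}
\item The family is built and evaluated in time polynomial in $M$, $\log(1/\delta)$ and the input size. On every axis-parallel line, each member is a step function with $O(d/\eps)$ steps.
\item For every halfspace $g$, with probability at least $1-\delta$ there are $\pd,\pu$ of size at most $M$ with
\[
\pd\le\ind_{f\ne g}\le\pu\ \text{ on }\R^d,\qquad \E_\Pi[\pu-\pd]\le\mu\,\pr_\Pi[f\ne g]+\eps.
\]
\end{enumerate}
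The same holds with $M=(d/\eps)^{\tilde O(\kappa\log(1/\eps))}$.
\end{theorem}

\begin{corollary}[Disagreement tester]\label{cor:dis}
Suppose that part 2 holds for $g$, and let $\Delta=\pr_\Pi[f\ne g]$. Let $\omega:\bar S\to[0,1]$ and $a\in[0,1]$ satisfy $|\E_{\bar S}[\omega F]-a\E_\Pi F|\le2\eps/M$ for all $F\in\F$. Then
\[
\bigl|\E_{\bar S}[\omega\ind_{f\ne g}]-a\Delta\bigr|\le a\mu\Delta+3\eps .
\]
\end{corollary}

\begin{proof}
We have $\E_{\bar S}[\omega\ind_{f\ne g}]\le\E_{\bar S}[\omega\pu]\le a\E_\Pi\pu+2\eps\le a(\Delta+\mu\Delta+\eps)+2\eps$. The lower bound uses $\pd$ in the same way.
\end{proof}

For RCN we would use the corollary twice: with $\omega=1$ and $a=1$, and with $\omega=\ind_{y=f}$ and $a=\frac{1+\beta}2$.

\subsection{General Noise Oracles}

\begin{theorem}[Main Result]\label{theorem:main}\label{thm:main}
Let $\eps\in(0,1/2)$, $\beta\in(0,1]$ and $\kappa=\log(1/\eps)/\beta^2$. Let $\mathcal O$ consist of all noisy halfspace oracles with a product marginal, precision $b$, and a profile satisfying $\beta_\nu(\eps)\ge\beta$. There is a tester-learner for $\mathcal O$ that outputs a halfspace and has time and sample complexity
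\[
\min\Bigl\{d^{\tilde O(\kappa)}\,2^{\poly(\kappa)},\ (d/\eps)^{\tilde O(\kappa\log(1/\eps))}\Bigr\}\cdot\poly(b).
\]
\end{theorem}

From now on, take $M$ from Theorem~\ref{thm:sandwich} with $\mu=\beta/4$, and put $\gamma=\eps/M$ and $a=\frac{1+\beta}2$. We may assume $M\ge d/\eps$.

\medskip\noindent\textbf{The reference distribution.} Draw $\poly(M)$ examples and let $\Pi$ be the product of their $d$ empirical marginals. Call $\Pi$ \emph{accurate} if each marginal is within $c\eps^2/(d^2M)$ of the true one on every interval. This holds with probability $0.99$, by uniform convergence. Suppose that $\Pi$ is accurate and the input distribution $\D$ has a product marginal. Replacing one coordinate at a time gives
\begin{equation}\label{eq:transfer}
|\E_\Pi F-\E_\D F|\le\gamma/4
\end{equation}
for every $F:\R^d\to[-1,1]$ with $O(d/\eps)$ steps on each axis-parallel line.

\medskip\noindent\textbf{The reweighting tester.} Under general noise the correctly labeled points need not resemble $\Pi$, so the tester searches for the weights. On input $(f,\Pi,\bar S)$ it does the following.
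\begin{enumerate}
\item Build $\F$ for $f$ and $\Pi$, with $\delta=0.01$. By sampling from $\Pi$, estimate each $\E_\Pi F$ to within $\gamma/4$, with total failure probability $0.01$. Call the estimates $e_F$.
\item Reject if $|\E_{\bar S}F-e_F|>\gamma$ for some $F\in\F$.
\item Accept if and only if the following linear program in $\omega:\bar S\to[0,1]$ is feasible:
\[
|\E_{\bar S}[\omega F]-a\,e_F|\le\gamma\quad\text{for all }F\in\F,\qquad\E_{\bar S}[\omega\ind_{y\ne f}]\le22\eps.
\]
\end{enumerate}

\begin{proposition}[Reweighting tester]\label{prop:tester}
The tester runs in time $\poly(M,|\bar S|)$ and satisfies the following.
\begin{enumerate}
\item (Soundness) Let $f$, $\Pi$ and $\bar S$ be arbitrary. With probability at least $0.98$ over the tester's coins, acceptance implies $\err_{\bar S}(f)\le\err_{\bar S}(g)+53\eps$ for every halfspace $g$.
\item (Completeness) Let $\D\in\mathcal O$, let $\Pi$ be accurate, and let $\err_\D(f)\le\opt+20\eps$. If $\bar S$ consists of $\poly(M)$ fresh examples, the tester accepts with probability at least $0.98$.
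\end{enumerate}
\end{proposition}

\begin{proof}
For soundness, fix a halfspace $g$ of least error on $\bar S$. Assume that the estimates are correct and that Theorem~\ref{thm:sandwich} succeeds for $g$. Since $\ind_{y=f}\ge\omega-\omega\ind_{y\ne f}$, equation \eqref{eq:excess} and Corollary~\ref{cor:dis} give
\[
\err_{\bar S}(g)-\err_{\bar S}(f)\ge\bigl((1+\beta)(1-\mu)-(1+\mu)\bigr)\Delta-9\eps-44\eps\ge-53\eps.
\]

For completeness, let $p(\x)=\pr[y=f(\x)\mid\x]$. Define $\omega(\x,y)=\min\{1,a/p(\x)\}$ if $y=f(\x)$, and $\omega(\x,y)=(a-p(\x))_+/(1-p(\x))$ otherwise. Then $\omega\in[0,1]$ and $\E[\omega\mid\x]=a$, so $\E_\D[\omega F]=a\E_\D F$. Since $p=(1+Vff^*)/2$,
\[
\E_\D[\omega\ind_{y\ne f}]=\E(a-p)_+\le\tfrac12\E(\beta-V)_++\E[V\ind_{f\ne f^*}].
\]
The last term equals $\err_\D(f)-\opt$, so the sum is at most $21\eps$. By \eqref{eq:transfer} and Hoeffding's inequality, step 2 passes and this $\omega$ is feasible.
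\end{proof}

The sandwiching theorem also provides a separation oracle with which to find the candidate.

\begin{proposition}[Finding a candidate, see Appendix~\ref{app:learn}]\label{prop:learn}
There is an algorithm that runs in time $\poly(M,b)$ on every input and outputs a halfspace $f$. If $\D\in\mathcal O$ and $\Pi$ is accurate, then $\err_\D(f)\le\opt+20\eps$ with probability at least $0.9$.
\end{proposition}

\noindent\textbf{Overall algorithm.} Build $\Pi$, find $f$ by Proposition~\ref{prop:learn}, and run the tester on a fresh sample $\bar S$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Completeness follows from the two propositions. For any input distribution, the VC inequality shows that with probability $0.99$ the error of every halfspace on $\bar S$ is within $\eps$ of its true error. So the algorithm is sound with excess error $55\eps$. Finally, $(\beta/55-V)_+\le(\beta-V)_+/55$, so we may run it with $(\beta/55,\eps/55)$ in place of $(\beta,\eps)$.
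\end{proof}

\section{Lower Bounds for Every Noise Profile}

An SQ algorithm with tolerance $\sigma$ chooses functions $Q:\R^d\times\{\pm1\}\to[-1,1]$ and receives their expectations up to an adversarial error of at most $\sigma$.

\begin{theorem}[SQ Lower Bound]\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds. Let $\nu$ be a profile, $0<\beta\le c$, $p=\nu([0,\beta])$, $0<\eps\le p\beta/20$ and $d\ge\eps^{-C}$. Put $k^*=\log(p\beta/\eps)/\beta^2$. There is an oracle with a product marginal, a constant target and profile $\nu$, for which every SQ tester-learner makes $d^{\Omega(k^*)}$ queries or uses tolerance $d^{-\Omega(k^*)}$. For RCN with signal $\beta$, the marginal can be taken uniform on the hypercube.
\end{theorem}

If $\beta_\nu(\eps)\le c/20$, then $\beta_\nu(\eps)\cdot\nu([0,\beta_\nu(\eps)])\ge\eps$. So the theorem applies with $\beta=20\beta_\nu(\eps)$ and gives the exponent $\Omega(1/\beta_\nu(\eps)^2)$.

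The proof uses the duality between $L_1$ approximation and SQ hardness \cite{DFTWW15,DKPZ21}. What we need is a degree bound for relative error.

\begin{lemma}\label{lem:dual}
Let $0<\beta\le c$, $0<a\le1/20$ and $n\ge(a\beta)^{-C}$. There are a set $A=\{\x\in\{\pm1\}^n:\sum_ix_i\ge j\}$ with $j$ an integer and $\pr[A]\ge a$, an integer $k=\Theta(\log(1/a)/\beta^2)$, and a function $\psi:\{\pm1\}^n\to[-1,1]$ such that $\psi$ is orthogonal to all polynomials of degree at most $k$ and $\E[\psi\ind_A]\ge8\beta\pr[A]$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the standard normal density, and choose $t$ with $\int_t^\infty\varphi=2a$. Then $t\ge1$ and $t^2=\Theta(\log(1/a))$. Put $z=\sum_ix_i/\sqrt n$, $A=\{z\ge t\}$, $\xi=t/(26\beta)$, $k=\lfloor\xi^2/100\rfloor$ and $\psi_0=\sin(\xi(z-t))$. Integrating by parts twice, and using $\varphi''\ge0$ on $[1,\infty)$,
\[
\int_t^\infty\sin(\xi(u-t))\varphi(u)\,du\ge\frac{\varphi(t)}\xi-\frac{t\varphi(t)}{\xi^2}\ge\frac{\varphi(t)}{2\xi}\ge\frac{at}{\xi}=26\beta a.
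\]
The law of $z$ is within $O(n^{-1/2})$ of the normal law in Kolmogorov and in Wasserstein distance, and $\psi_0\ind_A$ is $\xi$-Lipschitz in $z$. Hence $a\le\pr[A]\le3a$ and $\E[\psi_0\ind_A]\ge25\beta a$.

The Fourier weight of $e^{\ii\xi z}$ on degrees at most $k$ is $\pr[\mathrm{Bin}(n,\sin^2(\xi/\sqrt n))\le k]\le e^{-0.3\xi^2}$. Let $P$ have degree at most $k$ and $\|\ind_A-P\|_1\le1$. Hypercontractivity \cite[Theorem 9.22]{OD14} gives $\|P\|_2\le e^k\|P\|_1\le2e^k$. So $|\E[\psi_0P]|\le2e^{-0.14\xi^2}\le\beta a$ if $c$ is small. It follows that $\|\ind_A-P\|_1\ge24\beta a\ge8\beta\pr[A]$ for every $P$ of degree at most $k$. Linear programming duality gives $\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw $V\sim\nu$. Let $x_1=V$ if $V\le\beta$ and $x_1=V+2d$ otherwise, and let the other $d-1$ coordinates be uniform signs. The oracle $\D_0$ has $\E[y\mid\x]=V$. For RCN the first coordinate is constant and can be dropped.

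Apply Lemma~\ref{lem:dual} with $a=\eps/(p\beta)$ and $n=\lfloor(d-1)/2\rfloor$. Place $A$ and $\psi$ on a random ordered set of $n$ of the sign coordinates, with random sign changes, and call the results $A'$ and $\psi'$. Let $\D'$ have the same marginal as $\D_0$, and $\E[y\mid\x]=V-\frac12\psi'\ind_{V\le\beta}$.

The classifier $g$ that equals $-1$ exactly on $A'\cap\{V\le\beta\}$ is a halfspace: compare the signed sum minus $x_1$ with $j-1/2$. Since $\E\psi'=0$,
\begin{equation}\label{eq:planted}
\E_{\D'}[yg]\ge\E V+2p(4\beta-\beta)\pr[A]\ge\E V+6\eps.
\end{equation}
The Fourier coefficients of $\psi'$ are pairwise uncorrelated and vanish outside degrees $k+1,\dots,n$. Each has second moment at most $1/B$, where $B=\binom{d-1}k=d^{\Omega(k^*)}$. So for any fixed query $Q$, the mean square of $\E_{\D'}Q-\E_{\D_0}Q$ is at most $1/B$.

Run a tester-learner with $m$ queries of tolerance $\sigma$, and answer every query exactly according to $\D_0$. With probability at least $2/3$ it accepts with some hypothesis $h$, and $\E_{\D_0}[yh]\le\E V$. By Chebyshev's inequality, except with probability $(m/\sigma^2+1/\eps^2)/B$ over $\D'$, all the answers are valid for $\D'$ and $\E_{\D'}[yh]\le\E V+\eps$. In that case $h$ has excess error at least $5\eps/2$ on $\D'$, by \eqref{eq:planted}. Soundness therefore forces $m/\sigma^2+1/\eps^2\ge B/3$. As $d\ge\eps^{-C}$, this gives $m/\sigma^2\ge B/4$.
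\end{proof}

\appendix

\section{Preliminaries}

\subsection{Notation}

In Appendices A--C, $\x$ is drawn from a product distribution $\Pi$ on $\Omega=\Omega_1\times\dots\times\Omega_d$, where $|\Omega_i|\le q$. Symbols of probability zero are allowed, and inequalities between functions hold on all of $\Omega$. We fix $\tau\le\mu\le1/10$, with $\tau$ below a sufficiently small absolute constant, and put
\[
\ell=\lceil\log(1/\tau)\rceil,\qquad\kappa=\ell/\mu^2\le\tau^{-3}.
\]

A function $Y=\sum_iY_i(x_i)$ with real $Y_i$ is \emph{additive}, and $Y_B=\sum_{i\in B}Y_i$. A \emph{$k$-conjunction} is the indicator that some set of at most $k$ coordinates takes prescribed values. An \emph{enclosure} of a complex function $u$ by a family of real functions is a pair $(P,E)$ in the complex span of the family, with $E$ real and $|u-P|\le E$. Its \emph{error} is $\E E$, and its size is the sum of the sizes of $P$ and $E$. A linear combination of enclosed functions is enclosed, and errors and sizes add with the absolute values of the coefficients as weights.

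For additive $Y$ and an independent copy $\x'$ of $\x$, define
\[
N(Y)^2=\sum_i\Var(e^{\ii Y_i})=2\sum_i\E\sin^2\Bigl(\frac{Y_i(x_i)-Y_i(x_i')}2\Bigr).
\]
Since $|\sin|$ is subadditive and $|\E e^{\ii Y_i}|^2=1-\Var(e^{\ii Y_i})$,
\begin{equation}\label{eq:N}
N(Y\pm Y')\le N(Y)+N(Y'),\qquad N(Y)^2\le\Var Y,\qquad|\E e^{\ii Y}|\le e^{-N(Y)^2/2}.
\end{equation}

\subsection{Standard facts}

\begin{fact}[\cite{Ess68}]\label{fact:esseen}
Let $X=\sum_iX_i$ be a sum of independent real random variables, and let $X_i'$ be independent copies. Then $\sup_t\pr[|X-t|\le2]$ is at most $C\int_{-1}^1|\E e^{\ii\theta X}|\,d\theta$, and also at most $C\bigl(\sum_i\E\min\{1,(X_i-X_i')^2\}\bigr)^{-1/2}$.
\end{fact}

\begin{fact}[\cite{FT87}]\label{fact:ft}
For every $\mathbf a\in\mathbb Q^n$ and integer $L\ge2$ there is $\tilde{\mathbf a}\in\mathbb Z^n$ with $\|\tilde{\mathbf a}\|_\infty\le2^{4n^3}L^{n(n+2)}$ and the following property. For every $\mathbf v\in\mathbb Z^n$ with $\|\mathbf v\|_1<L$, the numbers $\mathbf a\cdot\mathbf v$ and $\tilde{\mathbf a}\cdot\mathbf v$ are both positive, both zero or both negative.
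\end{fact}

\subsection{Approximation lemmas}

\begin{lemma}[Products of unit complex numbers]\label{lem:product}
There is a constant $C_0$ with the following property. For every $n$ and every even $k\ge2$ there are polynomials $A_k,E_k$ in $z_1,\bar z_1,\dots,z_n,\bar z_n$, of total degree at most $k$ and with absolute coefficient sum at most $(Cn)^k$, such that $E_k$ is real and
\[
\Bigl|\prod_jz_j-A_k(z)\Bigr|\le E_k(z)\qquad\text{whenever all }|z_j|=1.
\]
If such $z_j$ are independent, have real means, and satisfy $\sum_j(1-\E z_j)\le k/C_0$, then $\E E_k\le4e^{-k/2}$.
\end{lemma}

\begin{proof}
Expand $G(\lambda)=\prod_j(1+\lambda(z_j-1))=\sum_rg_r\lambda^r$ and let $A_k=\sum_{r\le k}g_r$. Put $S_1=\sum_j\im z_j$, $S_2=\sum_j(1-\re z_j)$ and $S=|S_1|+S_2$. We have $|1+w|\le e^{\re w+|w|^2/2}$ and $\sum_j|z_j-1|^2=2S_2$. Hence $|G(\lambda)|\le e^{4|\lambda|S}$ for $|\lambda|\le e$, and Cauchy's estimate gives $|g_r|\le\lambda^{-r}e^{4\lambda S}$ for $0<\lambda\le e$.

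If $S\le k/22$, take $\lambda=e$ to get $|G(1)-A_k|\le\sum_{r>k}|g_r|\le e^{-k/2}$. Otherwise take $\lambda=k/(22S)$ to get $|G(1)-A_k|\le1+\sum_{r\le k}|g_r|\le(CS/k)^k$. So for a large constant $C'$ we may set
\[
E_k=e^{-k/2}+(C'S_1/k)^k+(C'S_2/k)^k.
\]
For the expectation, use $(u/k)^k\le e^{u-k}$ for $u\ge0$. The terms of $S_1$ are bounded and centered, with $(\im z_j)^2\le2(1-\re z_j)$. The terms of $S_2$ are bounded and nonnegative. So $\E e^{\pm C'S_1}$ and $\E e^{C'S_2}$ are at most $\exp(C\sum_j(1-\E z_j))$, which is at most $e^{k/2}$ when $C_0$ is large.
\end{proof}

\begin{corollary}\label{cor:char}
If $k$ is even and $N(Y)^2\le k/C_0$, then $e^{\ii Y}$ has an enclosure by $k$-conjunctions with error at most $4e^{-k/2}$ and size at most $(Cdq)^k$.
\end{corollary}

\begin{proof}
Let $z_i$ be $e^{\ii Y_i}$, rotated to have a nonnegative mean. Then $1-\E z_i\le\Var(e^{\ii Y_i})$. Apply Lemma~\ref{lem:product}.
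\end{proof}

\begin{lemma}[A smooth step]\label{lem:step}
There are $b_0=O(\log\ell)$ and $\chi:[0,b_0]\to[-1,1]$ such that the functions
\[
\phi(u)=\frac12+\frac1\pi\int_0^{b_0}\chi(\omega)\frac{\sin\omega u}\omega\,d\omega,\qquad\psi(u)=\sum_{j=1}^\ell e^{-j}\bigl(\phi(u+j)-\phi(u-j)\bigr)
\]
satisfy $|\ind_{u\ge0}-\phi(u)|\le C(\psi(u)+\tau)$ and $0\le\psi(u)\le C(e^{-|u|/2}+\tau)$ for all real $u$.
\end{lemma}

\begin{proof}
Let $\zeta$ have density proportional to $\prod_{j=1}^\ell\sinc^2(u/j)$, where $\sinc u=\sin u/u$. Its characteristic function $\chi$ vanishes beyond $b_0=2\sum_{j\le\ell}1/j$. By Fourier inversion, $\phi$ is its distribution function.

The product is at least $0.4$ on $[-1,1]$ and has integral at most $\pi$, so $\pr[|\zeta|\le1]\ge1/4$. For every integer $1\le J\le\ell$ it is at most $(J!)^2u^{-2J}$, whose integral over $u\ge J$ is $O(e^{-J})$. So $\pr[|\zeta|\ge u]\le C(e^{-u}+\tau)$ for $u\ge0$, and $|\ind_{u\ge0}-\phi(u)|\le C(e^{-|u|}+\tau)$.

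Now $\psi(u)=\sum_je^{-j}\pr[|\zeta-u|\le j]$. The term $j=\lceil|u|\rceil+1$ shows that $e^{-|u|}\le C(\psi(u)+\tau)$; if this $j$ exceeds $\ell$, the bound is immediate. For the upper bound, split the sum at $j=|u|/2$.
\end{proof}

The factor $1/\omega$ in $\phi$ costs the logarithm of the range of its argument. The next lemma makes that range independent of $d$. It is a one-sided version, for general product spaces, of low-weight approximation \cite{Ser07}.

\begin{lemma}[Bounded range]\label{lem:range}
There is $H=\exp(\tau^{-O(1)})$ with the following property. For every additive $Z$ there are an additive $\tilde Z$ and a combination $R\ge0$ of $2$-conjunctions, of size $\poly(dq)$ and with $\E R\le\tau$, such that:
\begin{enumerate}
\item $\ind_{Z\ge0}\le\ind_{\tilde Z\ge0}+R$;
\item $\pr[\sign\tilde Z\ne\sign Z\text{ or }|\tilde Z|\le1]\le C\tau$;
\item $|\tilde Z|\le H(1+R)$ and $\E\tilde Z^2\le H^2$.
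\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Scaling.} After adding a tiny positive constant, $Z$ never vanishes. Write $Z=z_0+\sum_iZ_i$, where each $Z_i$ has median zero. Let $A=\tau^{-2}$ and $v=\sum_i\E\min\{1,Z_i^2\}$. Rescale $Z$ so that $v\le A$, and either $v=A$ or $|Z|>1$ everywhere. The median condition gives $\E\min\{1,(Z_i-Z_i')^2\}\ge\frac12\E\min\{1,Z_i^2\}$. So in both cases $\pr[|Z|\le1]\le C\tau$, by Fact~\ref{fact:esseen}. Write $Z_i=n_i+r_i$, where $n_i$ is a nearest integer, and let $J=|\{i:n_i\ne0\}|$. Then $\E J\le4A$ and $\sum_i\E r_i^2\le A$.

\emph{Rounding.} Give each nonzero integer $a$ the weight $\sum_i\pr[n_i=a]$. Cut the sorted list of all nonzero values of the $n_i$ into $O(A^2/\tau)$ runs, each of which is a singleton or has weight at most $\tau/A$. Let $n_i^+$ be the largest element of the run of $n_i$, and let $n_i^+=0$ if $n_i=0$. Put $Z_i^+=n_i^++r_i$ and $Z^+=z_0+\sum_iZ_i^+\ge Z$.

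We claim that $\pr[Z<-1\le Z^+]\le C\tau$. Let $L_i=z_0+\sum_{j<i}Z_j^++\sum_{j>i}Z_j$. On this event, some $i$ has $L_i+Z_i<-1\le L_i+Z_i^+$. Then $n_i$ lies in a run that is \emph{critical for $i$}, meaning that it is not a singleton and its convex hull is within $1/2$ of $-1-L_i$. Since $L_i$ is independent of $x_i$, we may replace $n_i$ in this event by an independent copy. Summing over $i$ bounds the probability by $\tau/A$ times the expected number of runs that are critical for some $i$.

For each $\x$, the sums $L_i+Z_i$ take at most $J+1$ values, and $|Z_i|\le1/2$ for all but $J$ indices. So all the $L_i$ lie in $2J+1$ unit intervals. The runs have disjoint hulls with integer endpoints, so only $O(J+1)$ of them are critical. This proves the claim. Hence part 2 holds for $Z^+$.

\emph{Compression.} Write $Z^+=U+a_0+\sum_sa_sJ_s$. Here $a_s$ is the maximum of run $s$, and $J_s$ counts the $n_i$ in that run. The number $a_0$ is an integer, and $U$ is $\sum_ir_i$ plus a constant, with $|\E U|\le1$. Put $T=\lceil6A/\tau\rceil$ and $R=(J+U^2)/T$, so that $\E R\le\tau$.

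Apply Fact~\ref{fact:ft} to $(1,a_0,a_1,\dots)$ with $L=2T+4$, and divide the result by its first entry, which is a positive integer. This gives numbers $\tilde a_s$ of magnitude $\exp(\tau^{-O(1)})$. Let $\tilde Z=U+\tilde a_0+\sum_s\tilde a_sJ_s$.

If $R<1$, then $J<T$ and $|U|<T$. The integer $Z^+-U$ and the number $\tilde Z-U$ then compare in the same way with every integer in $[-T-1,T+1]$. So either $\tilde Z=Z^+$, or the two have the same sign and absolute values above $1$. Parts 1 and 2 follow. Part 3 follows from $|\tilde Z|\le|U|+(1+J)\max_s|\tilde a_s|$.
\end{proof}

\section{The Boundary of a Halfspace}

Fix an additive function $W$, which represents the candidate. We assume that it is \emph{normalized}:
\begin{equation}\label{eq:norm}
\pr[|W|\le1]\le3\tau,\qquad\pr[|W|\le2]\ge\tau.
\end{equation}
For additive $Z$, let $\Delta(Z)=\min_{\sigma=\pm1}\pr[\sign Z\ne\sigma\sign W]$. Say that $Z$ is \emph{thin at frequency $\Lambda>0$} if
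\[
\pr\Bigl[|Z|<\frac j{2\Lambda}\Bigr]\le6j\,e^{j/10}\bigl(\mu\Delta(Z)+\tau\bigr)\qquad\text{for all integers }j\ge1.
\]
We give two sufficient conditions for thinness.

\subsection{Thinness from conditional variance}

\begin{lemma}\label{lem:thin}
There is a constant $C_1\ge1$ with the following property. Partition $[d]$ into $m$ blocks. For each block $B$, let $T_B$ be a function of $\x_B$ and of independent private randomness, whose value confines $W_B$ to an interval of length $1/m$. Let $v_B=\E\Var(e^{\ii\Lambda Z_B}\mid T_B)$. If $\sum_Bv_B\ge C_1\kappa$, then $Z$ is thin at frequency $\Lambda$.
\end{lemma}

\begin{proof}
Let $s=1/(2\Lambda)$. For each block, draw a conditionally independent copy $\x'_B$ of $\x_B$ given $T_B$. Then $\E e^{\ii\Lambda(Z_B(\x)-Z_B(\x'))}=1-v_B\in[0,1]$. Merge the blocks into at least $C_1\kappa/2-1$ groups, each with $\sum v_B\ge1$. For a group $G$, independence gives $\E\cos(\Lambda(Z_G(\x)-Z_G(\x')))\le1/e$. Call $G$ \emph{active} if $|Z_G(\x)-Z_G(\x')|\ge s$. Since $\cos(1/2)>0.87$, each group is active with probability at least $1/4$, independently of the others.

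Form $\tilde\x$ by choosing $\x_G$ or $\x'_G$ with a fair coin for each group. Then $\tilde\x\sim\Pi$ and $|W(\tilde\x)-W(\x)|\le1$. By Chernoff's bound and \eqref{eq:norm}, except with probability $4\tau$ there are $L\ge C_1\kappa/20$ active groups and $|W(\x)|>1$. Condition on such $\x,\x'$ and on the coins of the inactive groups. Now $\sign W(\tilde\x)$ is constant.

Fix the sign $\sigma$ that attains $\Delta(Z)$. The disagreement event is either $\{Z(\tilde\x)\ge0\}$ or $\{-Z(\tilde\x)>0\}$. Let $Z'$ be $Z(\tilde\x)$ or $-Z(\tilde\x)$ accordingly. We can write $Z'=c_0+\sum_{g=1}^Lc_g\omega_g$, with all $c_g\ge s$ and $\omega$ uniform in $\{0,1\}^L$.

Generate $\omega$ as the element of rank $X\sim\mathrm{Bin}(L,1/2)$ on an independent random maximal chain, and condition on the chain. Along it, $Z'$ increases by at least $s$ per step. So disagreement is an event $\{X\ge i_0\}$, and $|Z'|<js$ implies $i_0-j\le X<i_0+j$.

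We claim that for every integer $i$,
\begin{equation}\label{eq:binom}
\pr[X=i]\le\mu\pr[X>i]+\tau.
\end{equation}
For $i\ge L/2+\sqrt{L\ell}$ this follows from Hoeffding's inequality. For smaller $i\ge0$, let $r=\lceil2/\mu\rceil$. If $C_1$ is large, each of the next $r$ ratios of consecutive binomial coefficients is at least $1-8\sqrt{\ell/L}\ge1-1/(2r)$. So each of $i+1,\dots,i+r$ has probability at least $\pr[X=i]/2$, which proves \eqref{eq:binom}.

Put $u_i=\mu\pr[X\ge i]+\tau$. By \eqref{eq:binom}, $\pr[X=i]\le u_{i+1}$ and $u_{i+1}\le u_i\le(1+\mu)u_{i+1}$. Hence $\pr[i_0-j\le X<i_0+j]\le2j(1+\mu)^ju_{i_0}$. Average over the conditioning and add the $4\tau$ that was set aside.
\end{proof}

\subsection{Thinness from distance in frequency}

We first show that the partial sums of $W$ take few values, apart from $O(\ell)$ exceptional blocks on average.

\begin{lemma}\label{lem:light}
Partition $[d]$ into $m$ blocks and let $0<h\le1$. Call an interval $[jh,(j+1)h)$, $j\in\mathbb Z$, \emph{light} for $B$ if $W_B$ falls in it with probability at most $\tau h/(12m)$, and \emph{heavy} otherwise. Let $p_B$ be the probability that $W_B$ falls in a light interval. Then $\sum_Bp_B\le\log(2/\tau)$.
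\end{lemma}

\begin{proof}
Given the other blocks, the event $|W|\le2$ confines $W_B$ to at most $6/h$ of these intervals. So
\[
\tau\le\pr[|W|\le2]\le\prod_B(1-p_B)+m\cdot\frac6h\cdot\frac{\tau h}{12m}\le e^{-\sum_Bp_B}+\frac\tau2.\qedhere
\]
\end{proof}

Let $\Theta=\tau^{-14}$ and define
\[
\rho_Z(\xi)=\min_{\theta\in\R}\bigl\{N(\xi Z-\theta W)+|\theta|/\Theta\bigr\}.
\]
By \eqref{eq:N}, $\rho_Z$ is even, subadditive and continuous, and $\rho_Z(\xi)^2\le\xi^2\Var Z$.

\begin{lemma}\label{lem:far}
There is a constant $C_2\ge1$ such that if $\rho_Z(\Lambda)^2\ge C_2\kappa\ell$, then $Z$ is thin at frequency $\Lambda$.
\end{lemma}

\begin{proof}
Assign the coordinates independently and uniformly to $m=\lceil4C_1\kappa\rceil\le\tau^{-4}$ blocks, and let $h=1/(2m)$. Let $T_B$ be $W_B$ plus independent noise with the triangular density $w$ on $[-h,h]$. The Fourier transform of $w$ satisfies $0\le\hat w(\theta)\le\min\{1,4/(h\theta)^2\}$. By Fourier inversion, the function $\gamma_B(t)=\E[e^{\ii\Lambda Z_B}w(t-W_B)]$ is bounded in absolute value by
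\[
\Gamma_B=\int\hat w(\theta)\,\bigl|\E e^{\ii(\Lambda Z_B-\theta W_B)}\bigr|\,d\theta.
\]
For any additive $Y$, the average of $|\E e^{\ii Y_B}|$ over the partition is at most $\prod_i\bigl(1-\frac{\Var(e^{\ii Y_i})}{2m}\bigr)\le e^{-N(Y)^2/(2m)}$. For $|\theta|\le\Theta$ we have $N(\Lambda Z-\theta W)\ge\rho_Z(\Lambda)-1$. So if $C_2$ is large, the average of $\Gamma_B$ is at most
\[
2\Theta\,e^{-(\rho_Z(\Lambda)-1)^2/(2m)}+\frac8{h^2\Theta}\le\frac{Cm^2}\Theta.
\]

The $h$-neighborhood of the heavy intervals of $B$ has length at most $36m/\tau$. It contains $T_B$ except with probability $p_B$. Therefore
\[
1-v_B\le\E\bigl|\E[e^{\ii\Lambda Z_B}\mid T_B]\bigr|=\int|\gamma_B(t)|\,dt\le\frac{36m}\tau\,\Gamma_B+p_B.
\]
The first term on the right has average at most $Cm^3/(\tau\Theta)\le1/2$. By Lemma~\ref{lem:light}, some partition has $\sum_Bv_B\ge m/2-\log(2/\tau)\ge C_1\kappa$. Apply Lemma~\ref{lem:thin}.
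\end{proof}

\section{Local Sandwiching}\label{app:sandwich}

\subsection{The test functions}

Choose even integers $k_1=\Theta(\kappa\log^2\kappa)$ and then $k=\Theta(k_1\log k_1)$, each with a sufficiently large implied constant. Let $m=k_1^4$ and $h=1/(2m\Theta^2)$, where $\Theta=\tau^{-14}$ as before. Let $K=\lceil\tau^{-C}\rceil$ for a large constant $C$. Make three independent random choices.
\begin{enumerate}
\item Assign the coordinates independently and uniformly to $m$ blocks.
\item Draw $\theta_1,\dots,\theta_K$ uniformly from $[-2\Theta^2,2\Theta^2]$, and let $\theta_0=0$.
\item Draw $K$ points from $\Pi$. For each block $B$, list the intervals $[jh,(j+1)h)$ that contain a sampled value of $W_B$.
\end{enumerate}
Let $t_B(\x)$ be the listed interval that contains $W_B(\x)$, or $\bot$ if there is none. The \emph{cell} of $\x$ is the vector $(t_B(\x))_B$. The family $\F_0$ consists of all products of three factors: $\cos(\theta_jW)$ or $\sin(\theta_jW)$, the indicator of a cell, and a $k$-conjunction. It has at most
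\[
M_0=(dq)^{O(k)}\,\tau^{-O(m)}
\]
members. In the rest of this appendix, enclosures and sizes refer to $\F_0$. Define
\[
N_*(Y)^2=\sum_B\E\Var(e^{\ii Y_B}\mid t_B).
\]
The first two inequalities of \eqref{eq:N} hold for $N_*$ as well, by the same argument with conditionally independent copies.

\begin{lemma}\label{lem:good}
With probability at least $1-\tau$ over these choices, the following hold.
\begin{enumerate}
\item For every $|\theta|\le\Theta^2$ there is a $j$ with $N((\theta-\theta_j)W)\le6\sqrt\ell$.
\item $N_*(\theta_jW)^2\le2\ell$ for every $j$.
\item Every additive $Z$ with $N_*(\Lambda Z)^2\ge2C_1\kappa$ is thin at frequency $\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:norm}, \eqref{eq:N} and Fact~\ref{fact:esseen}, the symmetric set $A=\{|\theta|\le1:N(\theta W)\le2\sqrt\ell\}$ has measure at least $c\tau$. Take a maximal collection of disjoint translates $\vartheta+A$ with $|\vartheta|\le\Theta^2$. It has $O(\Theta^2/\tau)$ members, so with probability $1-\tau/2$ each of them contains some $\theta_j$. For $|\theta|\le\Theta^2$, the set $\theta+A$ meets one of them. So $\theta-\theta_j\in A+A+A$ for some $j$, which gives part 1.

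With probability $1-\tau/2$ every heavy interval of every block is listed. Then $\sum_B\pr[t_B=\bot]\le\log(2/\tau)$ by Lemma~\ref{lem:light}. On a listed interval $\theta_jW_B$ varies by at most $1/m$, and part 2 follows. For part 3, let $T_B=t_B$ if $t_B\ne\bot$, and $T_B=\x_B$ otherwise. This lowers the sum of the conditional variances by at most $\log(2/\tau)\le C_1\kappa$, so Lemma~\ref{lem:thin} applies.
\end{proof}

\subsection{Enclosing one character}

For additive $Y$, let $w_i=\min\{1,k_1^2\Var(e^{\ii Y_i})\}$. Call the partition \emph{balanced for $Y$} if the $w_i$ sum to at most $k/C_0$ over every union of $k_1$ blocks.

\begin{lemma}\label{lem:two}
Let $Y$ be additive, with $N(Y)\le k_1$.
\begin{enumerate}
\item The random partition is balanced for $Y$ with probability at least $1-e^{-k_1}$.
\item If it is balanced for $Y$ and $N_*(Y)^2\le k_1/C_0$, then each $e^{\ii(Y+\theta_jW)}$ has an enclosure of error at most $5e^{-k_1/2}$ and size at most $M_0$.
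\end{enumerate}
\end{lemma}

\begin{proof}
We have $\sum_iw_i\le k_1^4=m$. So the sum $X$ of the $w_i$ over a fixed set of $k_1$ blocks has $\E X\le k_1$ and $\E e^X\le e^{2k_1}$. By a union bound, the failure probability is at most $m^{k_1}e^{2k_1-k/C_0}\le e^{-k_1}$.

For part 2, let $\alpha_B$ be the argument of $\E[e^{\ii Y_B}\mid t_B]$, or zero if this is undefined. It is a function of $t_B$. Put $z_B=e^{\ii(Y_B-\alpha_B)}$ and $\alpha=\sum_B\alpha_B$. The $z_B$ are independent, and
\[
\E z_B=\E\bigl|\E[e^{\ii Y_B}\mid t_B]\bigr|\ge1-\E\Var(e^{\ii Y_B}\mid t_B).
\]
By Lemma~\ref{lem:product}, $|e^{\ii Y}-e^{\ii\alpha}A_{k_1}(z)|\le E_{k_1}(z)$ and $\E E_{k_1}(z)\le4e^{-k_1/2}$.

Both $e^{\ii\alpha}A_{k_1}(z)$ and $E_{k_1}(z)$ are combinations of characters $\exp(\ii\sum_Bj_BY_B)$, with integers $j_B$ satisfying $\sum_B|j_B|\le k_1$. The coefficients are functions of the cell, and their sup norms add up to at most $(Cm)^{k_1}$. We have $\Var(e^{\ii j_BY_i})\le w_i$, so balance gives $N(\sum_Bj_BY_B)^2\le k/C_0$. Corollary~\ref{cor:char} therefore applies to each of these characters.

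We obtain enclosures $(P,E)$ of $e^{\ii\alpha}A_{k_1}(z)$ and $(P',E')$ of $E_{k_1}(z)$ that use only cells and conjunctions. Each has error at most $\eta=4(Cm)^{k_1}e^{-k/2}$. The pair $(e^{\ii\theta_jW}P,\ E+\re P'+E')$ encloses $e^{\ii(Y+\theta_jW)}$, with error at most $4e^{-k_1/2}+3\eta\le5e^{-k_1/2}$. Its size is at most $(Cm)^{k_1}(K+1)^m(Cdq)^k$.
\end{proof}

\subsection{Sandwiching a threshold function}

\begin{proposition}\label{prop:major}
For every additive $Z$, with probability at least $1-2\tau$ there is a real function $G\ge\ind_{Z\ge0}$ of size $M_0^{O(1)}$ such that $\E[G-\ind_{Z\ge0}]\le C(\mu\Delta(Z)+\tau)$.
\end{proposition}

\begin{proof}
Take $\tilde Z,R,H$ from Lemma~\ref{lem:range} and $\phi,\psi,b_0$ from Lemma~\ref{lem:step}. Note that $\Delta(\tilde Z)\le\Delta(Z)+C\tau$.

\emph{The good event.} Let $\omega_0=\tau/(5\ell H)$ and $\Xi=[\omega_0/H,\,4\ell b_0]$. The measure $d\xi/\xi$ gives $\Xi$ mass $\tau^{-O(1)}$. For $\xi\in\Xi$, let $Y_\xi=\xi\tilde Z-\theta_jW$, where $j$ is the first index that minimizes $N(\xi\tilde Z-\theta_jW)$. This function does not depend on the partition. Call $\xi$ \emph{unlucky} if $N(Y_\xi)\le k_1$ but the partition is not balanced for $Y_\xi$. By Lemma~\ref{lem:two}, the expected mass of the unlucky set is at most $e^{-k_1}\tau^{-O(1)}\le\tau^2$. So with probability at least $1-2\tau$ this mass is at most $\tau$ and the conclusions of Lemma~\ref{lem:good} hold. Assume both.

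\emph{The critical frequency.} Let $\Lambda$ be the least $\xi>0$ for which
\[
\rho_{\tilde Z}(\xi)^2\ge C_2\kappa\ell\qquad\text{or}\qquad N_*(\xi\tilde Z)^2\ge2C_1\kappa\qquad\text{or}\qquad\xi=2\ell.
\]
Since $\Var\tilde Z\le H^2$, we have $\Lambda\ge1/H$. Put $U=2\Lambda\tilde Z$. In the first two cases $\tilde Z$ is thin at frequency $\Lambda$, by Lemma~\ref{lem:far} or Lemma~\ref{lem:good}. Then
\[
\E e^{-|U|/2}\le\sum_{j\ge1}e^{-(j-1)/2}\,\pr[|U|<j]\le C(\mu\Delta(Z)+\tau).
\]
In the third case $\E e^{-|U|/2}\le\pr[|\tilde Z|\le1]+e^{-2\ell}\le C\tau$. So in all cases
\begin{equation}\label{eq:psi}
\E\psi(U)\le C(\mu\Delta(Z)+\tau).
\end{equation}

\emph{The characters.} Let $\xi\in\Xi$ satisfy $\xi\le2b_0\Lambda$. By the choice of $\Lambda$, continuity and subadditivity,
\[
\rho_{\tilde Z}(\xi)\le C\sqrt{\kappa\ell}\,\log\ell,\qquad N_*(\xi\tilde Z)\le C\sqrt\kappa\,\log\ell.
\]
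The minimizer in the definition of $\rho_{\tilde Z}(\xi)$ has $|\theta|\le\Theta\rho_{\tilde Z}(\xi)\le\Theta^2$. Parts 1 and 2 of Lemma~\ref{lem:good} now give
\begin{equation}\label{eq:small}
N(Y_\xi)\le C\sqrt{\kappa\ell}\,\log\ell\le k_1,\qquad N_*(Y_\xi)^2\le C\kappa\log^2\ell\le k_1/C_0.
\end{equation}
Unless $\xi$ is unlucky, Lemma~\ref{lem:two} encloses $e^{\ii\xi\tilde Z}$ with error $5e^{-k_1/2}$. For unlucky $\xi$, use the enclosure $(0,1)$.

\emph{Integration.} Fix an integer $j$ with $|j|\le\ell$, and consider the integral that defines $\phi(U+j)$. The range $\omega\le\omega_0$ contributes at most $\omega_0|U+j|\le\tau(1+R)$ in absolute value. For $\omega_0\le\omega\le b_0$ we have $\sin(\omega(U+j))=\im(e^{\ii\omega j}e^{\ii\xi\tilde Z})$, where $\xi=2\Lambda\omega\in\Xi$ and $d\omega/\omega=d\xi/\xi$. Integrating the enclosures above, we enclose $\phi(U+j)$ with size $M_0^{O(1)}$ and error at most
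\[
\tau(1+\tau)+\tau+5e^{-k_1/2}\tau^{-O(1)}\le4\tau.
\]

By Lemmas~\ref{lem:range} and~\ref{lem:step},
\[
\ind_{Z\ge0}\le G_0:=R+\phi(U)+C(\psi(U)+\tau).
\]
The same lemmas and \eqref{eq:psi} give $\E G_0\le\pr[Z\ge0]+C(\mu\Delta(Z)+\tau)$. Apart from $R$ and a constant, $G_0$ is a combination of the functions $\phi(U+j)$ with absolute coefficient sum $O(1)$. So it has an enclosure $(P,E)$ of error $O(\tau)$. Take $G=\re P+E$.
\end{proof}

\begin{remark}\label{rem:second}
One can also omit the partition and the cells, and drop the condition on $N_*$ from the definition of $\Lambda$. The bound $N(Y_\xi)\le C\sqrt{\kappa\ell}\log\ell$ in \eqref{eq:small} still holds. Corollary~\ref{cor:char} then encloses $e^{\ii Y_\xi}$ directly, with $k=O(\kappa\ell\log^2\ell)$, and no frequency is unlucky. This proves the proposition with $M_0=(dq)^{O(k)}\tau^{-O(1)}$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:sandwich}}

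It is enough to obtain the gap $C(\mu\pr_\Pi[f\ne g]+\tau)$ with probability at least $1/2$. We may then divide $\mu$ and $\eps$ by a constant, and take the union of $O(\log(1/\delta))$ independent families. If $\mu<\tau$, we may raise $\mu$ to $\tau$.

\emph{Discretization.} For each coordinate, partition $\R$ into $q=O(d/\tau)$ intervals, each of which is a single point or has marginal probability at most $\tau/d$. Let $\Omega_i$ be the set of these intervals. We regard functions on $\Omega$ as functions on $\R^d$.

Consider a halfspace $g=\sign(u_0+\sum_iu_ix_i)$. Let $Z_i^-$ and $Z_i^+$ be the infimum and the supremum of $u_ix_i$ on the interval that contains $x_i$. Replace infinite values by finite ones of the same sign and sufficiently large magnitude. With $Z^\pm=u_0+\sum_iZ_i^\pm$,
\begin{equation}\label{eq:disc}
\sign Z^-\le g\le\sign Z^+\ \text{ on }\R^d,\qquad\pr_\Pi[\sign Z^-\ne\sign Z^+]\le\tau.
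\end{equation}
To see the second claim, change $Z_i^-$ to $Z_i^+$ one coordinate at a time. Step $i$ changes the sign only if $(Z_i^-,Z_i^+]$ contains a number determined by the other coordinates. These sets are disjoint for different intervals, and they are empty for single points. So step $i$ changes the sign with probability at most $\tau/d$.

\emph{Normalization.} Let $W$ be the function $Z^+$ associated with $f$. Draw $\poly(1/\tau)$ points from $\Pi$, so that with probability $0.9$ the empirical law of $W$ is within $\tau$ of the true law on every interval. Add to $W$ a positive constant smaller than every nonzero sampled value of $|W|$. Then rescale so that the empirical $2\tau$-quantile of $|W|$ equals $2$. Now \eqref{eq:norm} holds, and $\pr_\Pi[\sign W\ne f]\le2\tau$.

Build $\F_0$ from $W$, and let $\F$ consist of the products of its members with $\ind_{f=1}$ and with $\ind_{f=-1}$. Part 1 of the theorem holds, and $M_0^{O(1)}=d^{O(\kappa\log^3\kappa)}2^{\poly(\kappa)}$.

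\emph{Sandwiching.} Let $Z^\pm$ be associated with $g$. After adding a tiny positive constant, $Z^-$ never vanishes. By \eqref{eq:disc}, both $\Delta(Z^+)$ and $\Delta(-Z^-)$ are at most $\pr_\Pi[f\ne g]+3\tau$. Apply Proposition~\ref{prop:major} to $Z^+$ and to $-Z^-$. We obtain $G\ge\ind_{g=1}$ and $G'\ge\ind_{g=-1}$ with $\E_\Pi[G+G'-1]\le C(\mu\pr_\Pi[f\ne g]+\tau)$. Put
\[
\pu=\ind_{f=-1}G+\ind_{f=1}G',\qquad\pd=\ind_{f=-1}(1-G')+\ind_{f=1}(1-G).
\]
Then $\pd\le\ind_{f\ne g}\le\pu$ and $\pu-\pd=G+G'-1$. Remark~\ref{rem:second} gives the second value of $M$.\qed

\section{Finding a Candidate}\label{app:learn}

We prove Proposition~\ref{prop:learn}. Let $n=d+1$. The algorithm runs for at most $T$ rounds and outputs an arbitrary halfspace if it has not stopped by then. Put $\lambda=c\eps/(Tn^{3/2})$ and $t=\lambda\eps/3$, and choose $T=\poly(d,b,\log(1/\eps))$ so that $T\ge Cn^2b\log(1/t)$. Every round uses fresh examples, and each randomized step has failure probability at most $c/T$. For the analysis, assume that $\D\in\mathcal O$ and that $\Pi$ is accurate.

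\subsection{Certificates of suboptimality}

Given a halfspace $f$, build the family $\F$ of Theorem~\ref{thm:sandwich} with $\mu=\beta/4$. Consider the convex loss
\[
\mathcal L(p)=\E_\D\bigl[p(\x)\,y\,f(\x)+\mathrm{dist}(p(\x),[0,1])\bigr]
\]
on functions $p$ of size at most $M$. The integrand is $2$-Lipschitz in $p(\x)$. By the Rademacher bound for $\ell_1$-bounded combinations, $\poly(M,\log T)$ examples estimate $\mathcal L$ uniformly to within $\eps$. Minimize the empirical loss by linear programming. If the minimum exceeds $-4\eps$, stop and output $f$.

This output is good. Let $\Delta=\pr_\D[f\ne f^*]$, and let $\Gamma=\E[V\ind_{f\ne f^*}]$ be the excess error of $f$. Then $\mathcal L(\ind_{f\ne f^*})=-\Gamma$ and $\beta\Delta\le\Gamma+\E(\beta-V)_+\le\Gamma+\eps$. Theorem~\ref{thm:sandwich} for $g=f^*$, together with \eqref{eq:transfer}, gives $\E_\D[\pu-\pd]\le\mu\Delta+2\eps$. Hence
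\[
\mathcal L(\pd)\le-\Gamma+2(\mu\Delta+2\eps)\le-\Gamma/2+4.5\eps.
\]
If $\Gamma\ge20\eps$, this is below $-5\eps$, and the algorithm does not stop.

If the algorithm does not stop, let $r$ be the minimizer clipped to $[0,1]$. Clipping does not increase the loss, so
\begin{equation}\label{eq:cert}
\E_\D[r\,y\,f]\le-3\eps.
\end{equation}

\subsection{Cutting planes}

Let $\mathcal K$ be the ball of radius $(t/2)^b$ around $\mathbf u^*$. By the definition of precision, the halfspace of each $\mathbf u\in\mathcal K$ agrees with $f^*$ except with probability $t$. Let $\mathbb B$ be the unit ball of $\R^n$. We maintain an ellipsoid $\mathcal E=\mathbf c+A\mathbb B$ that contains $\mathcal K$, starting from $2\mathbb B$.

In each round, draw $\mathbf v$ uniformly from $\mathbb B$, and let $\mathbf w=\mathbf c+A\mathbf v/(4n)$ and $f=\sign(\mathbf w\cdot\bar\x)$. Define
\[
\mathcal G=\{\x:|\mathbf w\cdot\bar\x|>\lambda\|A^\top\bar\x\|\}.
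\]
One-dimensional marginals of $\mathbf v$ have density $O(\sqrt n)$. So each fixed $\x$ lies outside $\mathcal G$ with probability $O(\lambda n^{3/2})$. By Markov's inequality, $\pr_\D[\x\notin\mathcal G]\le\eps$ except with probability $O(c/T)$.

Run the procedure above on $f$. If it does not stop, let
\[
\mathbf z=\E_\D\Bigl[r\,\ind_{\mathcal G}\,\frac{y\,\bar\x}{|\mathbf w\cdot\bar\x|}\Bigr].
\]
By \eqref{eq:cert}, $\mathbf w\cdot\mathbf z\le-2\eps$. Now let $\mathbf u\in\mathcal K$. Since $\|A^{-1}(\mathbf u-\mathbf w)\|\le2$, we have $|\mathbf u\cdot\bar\x|/|\mathbf w\cdot\bar\x|\le3/\lambda$ on $\mathcal G$. Also $\E[y\mid\x]\,(\mathbf u\cdot\bar\x)\ge0$ except with probability $t$. So $\mathbf u\cdot\mathbf z\ge-3t/\lambda=-\eps$, and $(\mathbf u-\mathbf w)\cdot\mathbf z\ge\eps$.

The vector $A^\top\mathbf z$ is the mean of a random vector of norm at most $1/\lambda$. From $\poly(T,d,1/\eps)$ examples we obtain $\hat{\mathbf z}$ with $\|A^\top(\hat{\mathbf z}-\mathbf z)\|\le\eps/4$. Then $(\mathbf u-\mathbf w)\cdot\hat{\mathbf z}>0$ for every $\mathbf u\in\mathcal K$.

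This cut passes through a point of $\mathbf c+A\mathbb B/(4n)$. The shallow-cut update \cite[Section 3.3]{GLS88} encloses the remaining part of $\mathcal E$ in an ellipsoid whose volume is smaller by a factor $e^{-\Omega(1/n)}$. After $T$ such rounds the volume would be less than that of $\mathcal K$. So with probability at least $0.9$ the algorithm stops earlier, and its output has excess error below $20\eps$.\qed

\end{document}
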